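\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\eps{\epsilon}
\def\R{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\linspan}[1]{\operatorname{span}\left(#1\right)}

\title{Subspace approximation for all outlier fractions at once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $\ell_p$ subspace approximation with outliers, a $k$-dimensional subspace pays the $p$-th powers of its distances to the closest $(1-\alpha)n$ of $n$ given points. Deshpande and Pratap studied this problem when the inliers carry at least a $\delta$ fraction of the total error of the optimal subspace. Their sampling algorithm never reads $\alpha$. We ask what this obliviousness must cost: how large is the smallest subspace that is a $(1+\eps)$-approximation for every $\alpha$ satisfying their assumption, with no additional outliers?

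We show that dimension $k\log_2(1/\eps\delta)+2k$ suffices for every $p\geq 1$, and that $(1-o(1))\,k\ln(1/\eps\delta)$ is necessary as $\eps\to0$. The dependence on $\eps$ is exponentially better than the standard method for simultaneous approximation gives. Without the assumption the answer is $\Theta(\sqrt{kn})$, whatever the approximation factor. For squared error we also give tight bounds for subsets of input points and for weak coresets, and an algorithm whose running time is nearly linear in the input size for fixed $k,\eps,\delta$. The results extend to M-estimators. The same method finds, in polynomial time, $O(k\log(n/\eps))$ centers in any metric space that are within $1+\eps$ of the best $k$ centers under every monotone symmetric norm. The best previous guarantee we know is $3+\eps$ with $O((k/\eps)\log n)$ centers.
\end{abstract}

\section{Introduction}\label{sec:intro}
Fitting a low-dimensional subspace to data usually requires setting some points aside, and the right number to set aside is rarely known in advance. Fix points $x_1,\dotsc,x_n\in\R^d$, an integer $k\geq1$ and a real $p\geq1$. For a linear subspace $U$, let $d_1(U)\leq\dotsb\leq d_n(U)$ be the distances $d(x_i,U)$ in sorted order. We index the problem by the number $h=(1-\alpha)n$ of inliers and write
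\[
\cost_h(U)=\sum_{i=1}^h d_i(U)^p,\qquad \OPT_h=\min_{\dim V\leq k}\cost_h(V).
\]

The case $h=n$ has no outliers. For $p=2$ it is solved by the singular value decomposition, and it is approximated quickly by deterministic sketching \cite{Liberty,GP}. Moreover, the span of some $O(k/\eps)$ input points contains a $(1+\eps)$-approximate solution, and this number is optimal \cite{DVem,BDM}. Such a subset is called a \emph{weak coreset}. Deshpande and Varadarajan \cite{DVar} construct weak coresets for all $p$, and Clarkson and Woodruff \cite{CW} treat M-estimator losses.

Outliers make the problem computationally hard \cite{HM,SFGP}. For $p=2$ and a given $h$, Dahiya et al.\ \cite{DFPS} obtain a polynomial-time approximation scheme for fixed $k$. Bhaskara and Kumar \cite{BK} give bi-criteria algorithms, which also take $h$ as input, and which discard more than $n-h$ points. Deshpande and Pratap \cite{DP} discard no additional points, and assume instead that an optimal subspace $V^*$ for $h$ satisfies
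\begin{equation}\label{eq:assume}
\cost_h(V^*)\geq\delta\,\cost_n(V^*).
\end{equation}
We call such an $h$ \emph{admissible}. Every admissible $h$ has $\OPT_h\geq\delta\OPT_n$. Under \eqref{eq:assume}, they propose adaptive sampling to find a weak coreset of size $\mathrm{poly}(pk/\eps)\log(1/\delta)\log\log(1/\delta)$.\footnote{We do not rely on this bound. The induction for Theorem 4 in the arXiv version of \cite{DP} applies an estimate for the inliers to a sum over all points, and the sampling can need $\Omega(1/\delta)$ draws. Take $k=1$, $p=h=2$, inliers $e_1\pm e_2/2$ and outliers $e_3,\dotsc,e_{m+2}$. Then $\OPT_2=1/2$ and $\delta=1/(2m+1)$. Until an inlier appears, each of the first $m/2$ draws is an inlier with probability at most $5/m$, and every line in the span of the outliers costs at least $1$.}

Their sampling does not depend on $h$, so its output has to serve every admissible value. This suggests two definitions. A subspace $U$ is a \emph{simultaneous approximation} if $\cost_h(U)\leq(1+\eps)\OPT_h$ for every admissible $h$. It is a \emph{simultaneous container} if, for every admissible $h$, it contains a subspace $V$ of dimension at most $k$ with $\cost_h(V)\leq(1+\eps)\OPT_h$. For a single $h$, dimension $k$ suffices for both. We ask how much more is needed for all $h$ together.

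We have not found this question studied for subspaces. The closest work is on $k$-clustering under all monotone symmetric norms at once, begun by Kumar and Kleinberg \cite{KK}. Goel and Meyerson \cite{GM} show that $O((k/\eps)\log n)$ centers suffice for a factor $1+\eps$, and Gupta, Moondra and Singh \cite{GMS} reach $3+\eps$ with that many centers in polynomial time. Any constant factor needs $\Omega(k\log n)$ centers \cite{GGKT}. The standard method in this area groups the objectives into geometric scales of ratio $1+\eps$ and includes one solution per scale. For our problem it gives dimension $O((k/\eps)\log(2/\delta))$.

\section{Our contributions}
Throughout, $0<\eps,\delta\leq1$. The lower bounds assume that $\eps$ is below an absolute constant.
\begin{itemize}
\item For every $p\geq1$ there is a simultaneous approximation of dimension at most $k\log_2(1/\eps\delta)+2k$ (Theorem \ref{thm:multi}). For $\delta\leq1/2$, dimension $(1-o(1))\,k\ln(1/\eps\delta)$ is necessary (Theorem \ref{thm:lower}). We leave open the remaining factor $1/\ln2<1.45$. The upper bound rests on a short lemma: adding one suitably chosen optimal subspace halves the worst excess error over all $h$.

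\item For $p=2$ we settle all four versions of the question up to constant factors (Theorems \ref{thm:multi}, \ref{thm:lower}, \ref{thm:subset} and \ref{thm:container}).
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & any subspace & span of input points\\ \hline
approximation ($\delta\leq1/32$) & $\Theta(k\log(1/\eps\delta))$ & $\Theta((k/\eps)\log(1/\delta))$\\
container ($\delta\leq\eps^{20}$) & $\Theta((k/\eps)\log(1/\delta))$ & $\Theta((k/\eps^2)\log(1/\delta))$
\end{tabular}
\end{center}
Thus the standard method is optimal for containers, but not for approximations. The lower bounds also apply to randomized algorithms that do not read $\alpha$, regardless of running time.

\item Some assumption like \eqref{eq:assume} is needed for a bound independent of $n$. Serving every $h$ takes dimension $\Theta(\sqrt{kn})$, both for factor $1$ and for any larger factor (Theorems \ref{thm:free-upper} and \ref{thm:free-lower}).

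\item The upper bounds in the table are existence results. The first is also a polynomial-time reduction to the problem with known $h$. For $p=2$ we implement it in time nearly linear in the input size, though exponential in $\mathrm{poly}(k/\eps\delta)$ (Theorem \ref{thm:algo}).

\item One subspace also serves a large class of M-estimators at once (Theorem \ref{thm:m-est}). For metric clustering we improve both the factor and the number of centers in \cite{GMS} (Theorem \ref{thm:cluster}).
\end{itemize}

We write $P_U$ for the orthogonal projection onto $U$. In all constructions, the vectors $e_{j,c}$ and $f_x$ together form an orthonormal system, $f_x$ is used only by the point $x$, and $E_j=\linspan{e_{j,1},\dotsc,e_{j,k}}$. We often use that $\sum_v\norm{P_Uv}^2\leq\dim U$ when $v$ ranges over an orthonormal system. Adding copies of the origin to an instance only shifts $h$, so all our lower bounds hold even for arbitrarily small outlier fractions.

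\section{Warm-up: all outlier fractions without an assumption}
We first drop \eqref{eq:assume}. One can then match every order statistic of the distances, by solving a few of the problems and paying one dimension per point to bridge the gaps between them.

\begin{theorem}\label{thm:free-upper}
For any $n\geq k$ points there is a subspace $U$ of dimension at most $2\sqrt{kn}$ such that $d_h(U)\leq d_h(V)$ for all $h$ and all $V$ of dimension at most $k$. In particular, $\cost_h(U)\leq\OPT_h$ for all $h$ and $p$.
\end{theorem}
\begin{proof}
Let $s=\lfloor\sqrt{kn}\rfloor$, and let $W_h$ minimize $d_h$ among subspaces of dimension at most $k$. Let $U_0$ be the sum of the $W_h$ over all multiples $h$ of $s+1$, so that $\dim U_0\leq\sqrt{kn}$. Let $U$ be spanned by $U_0$ and the $s$ points farthest from it. For $h\leq s$ we have $d_h(U)=0$. For $h>s$, choose a multiple $h'$ of $s+1$ in $[h-s,h]$. Then
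\[
d_h(U)\leq d_{h-s}(U_0)\leq d_{h'}(W_{h'})\leq d_{h'}(V)\leq d_h(V).\qedhere
\]
\end{proof}

Allowing an approximation factor saves at most a constant factor in the dimension.

\begin{theorem}\label{thm:free-lower}
For all $p,C\geq1$ and $n\geq6k$, there are $n$ points such that every $U$ with $\cost_h(U)\leq C\OPT_h$ for all $h$ has dimension greater than $\sqrt{kn}/5$.
\end{theorem}
\begin{proof}
Let $m=\lfloor\sqrt{n/6k}\rfloor$ and $D=km>\sqrt{kn}/5$, and let $R$ be large. For $1\leq j\leq2m+1$, block $j$ has $2m$ points $x=R^{2j}(Re_{j,c}+f_x)$ for each $c\in[k]$. This uses $2D(2m+1)\leq n$ points. The rest are placed at the origin and ignored.

Suppose $\dim U\leq D$. Note that a subspace of dimension at most $D$ is within distance $\xi$ of at most $D$ orthonormal vectors when $(D+1)\xi^2<1$.

Take $h=2Dj$. The first $j$ blocks are within $R^{2j}$ of $E_j$. Hence $h$ points are within $KR^{2j}$ of $U$, where $K=(Cn)^{1/p}$. If such a point $x$ is in a later block, then $f_x$ is within $K/R^2$ of the projection of $U$ onto the span of the $f$-vectors. For large $R$ this happens for at most $D$ points. The earlier blocks have only $h-2D$ points, so at least $D$ of our points are in block $j$. They involve at least $k/2$ of the vectors $e_{j,c}$, and each of these is within $(K+1)/R$ of $U$. Over all $j$ we get at least $(2m+1)k/2>D$ such vectors, a contradiction for large $R$.
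\end{proof}

\section{$\ell_p$ subspace approximation for all admissible fractions}

\subsection{Additive approximation}
The key observation is that a saving made for $h$ inliers is also made for every larger number of inliers.

\begin{lemma}\label{lem:halve}
Let $b_1,\dotsc,b_n$ be real numbers and let $0\leq\mu\leq g$. Suppose that subspaces $U,V_1,\dotsc,V_n$ satisfy $\cost_h(U)\leq b_h+g$ and $\cost_h(V_h)\leq b_h+\mu$ for all $h$. Then some $U'\in\{U,U+V_1,\dotsc,U+V_n\}$ satisfies
\[
\cost_h(U')\leq b_h+\frac{g+\mu}{2}\qquad\text{for all }h.
\]
\end{lemma}
\begin{proof}
If $U$ does not satisfy the conclusion, let $l$ be the \emph{smallest} index at which it fails, and put $U'=U+V_l$. Since $U\subseteq U'$, we have $d_i(U')\leq d_i(U)$ for all $i$. Therefore the saving
\[
\cost_h(U)-\cost_h(U')=\sum_{i=1}^h\left(d_i(U)^p-d_i(U')^p\right)
\]
is nonnegative and nondecreasing in $h$. For $h<l$ the conclusion already held for $U$. At $h=l$ the saving exceeds $(g+\mu)/2-\mu=(g-\mu)/2$, because $\cost_l(U')\leq\cost_l(V_l)$. So for all $h\geq l$ we have $\cost_h(U')\leq b_h+g-(g-\mu)/2$, as required.
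\end{proof}

The iterative SVD of Bhaskara and Kumar \cite{BK} also halves an excess error in each step. It does so for one given $h$, and a step may discard a further $n-h$ points. Lemma \ref{lem:halve} handles all $h$ in one step and discards no further points.

\begin{theorem}\label{thm:additive}
For any points, any $p\geq1$ and any integer $t\geq0$, there is a subspace $U$ of dimension at most $k(t+1)$ such that
\[
\cost_h(U)\leq\OPT_h+2^{-t}\OPT_n\qquad\text{for all }h\in[n].
\]
More generally, given any subspaces $V_1,\dotsc,V_n$, we can select in polynomial time at most $t+1$ of them whose sum $U$ satisfies $\cost_h(U)\leq\cost_h(V_h)+2^{-t}\cost_n(V_n)$ for all $h$.
\end{theorem}
\begin{proof}
Put $b_h=\cost_h(V_h)$ and $\mu=0$. Start from $U=V_n$ and $g=\cost_n(V_n)$, and apply Lemma \ref{lem:halve} $t$ times. For the first statement, take $V_h$ optimal for $h$.
\end{proof}

For squared error we can compute such a subspace directly. We use the familiar reduction to the leading singular directions (see \cite{FSS}), followed by a net.

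\begin{theorem}\label{thm:algo}
For $p=2$ and $0<\eta<1$, a deterministic algorithm finds a subspace $U$ of dimension at most $k(\lceil\log_2(1/\eta)\rceil+3)$ with $\cost_h(U)\leq\OPT_h+\eta\OPT_n$ for all $h$. Its running time is $nd\cdot\mathrm{poly}(k/\eta)+\exp(\mathrm{poly}(k/\eta))\cdot n\log n$.
\end{theorem}
\begin{proof}
In time $nd\cdot\mathrm{poly}(k)$, find $U_0$ of dimension at most $k$ with $\cost_n(U_0)\leq2\OPT_n$ \cite{GP}. Let the rows of $Y$ be the projections of the points onto $U_0^\perp$, so that $\norm{Y}_F^2\leq2\OPT_n$. Put $\nu=\eta/16$ and $r=2\lceil k/\nu^2\rceil$. In time $O(ndr)$, Liberty's sketch \cite{Liberty} gives a matrix $B$ with $r$ rows such that
\[
0\preceq Y^TY-B^TB\preceq(2/r)\norm{Y}_F^2\,I.
\]
Its row space $H$ is orthogonal to $U_0$, and $\norm{Yz}^2\leq\nu^2\norm{Y}_F^2/k$ for all unit vectors $z\perp H$.

Consider the $d\times k$ matrices with columns in $H$ and operator norm at most $1$. A grid gives a $\nu$-net of this set, in operator norm, of size $\exp(\mathrm{poly}(k/\eta))$. For each $A$ in the net, let $V_A$ be the sum of $U_0$ and the column space of $A$.

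Fix $h$, an optimal subspace $V^*$ and its set $I$ of inliers, and let $Y_I$ consist of the corresponding rows. Let $Z$ be a $d\times k$ matrix whose nonzero columns are an orthonormal basis of the projection of $V^*$ onto $U_0^\perp$. Choose $A$ in the net within $\nu$ of $P_HZ$. Then $\norm{Y(Z-A)}_F\leq2\nu\norm{Y}_F$. The projection onto the column space of $A$ dominates $AA^T$, so
\[
\cost_h(V_A)\leq\norm{Y_I}_F^2-\norm{Y_IA}_F^2\leq\norm{Y_I}_F^2-\norm{Y_IZ}_F^2+4\nu\norm{Y}_F^2\leq\OPT_h+\frac\eta2\OPT_n.
\]
Let $V_h$ be the best $V_A$ for $h$, and apply Theorem \ref{thm:additive} with $t=\lceil\log_2(1/\eta)\rceil+2$, starting its iteration from $U_0$ and $g=\cost_n(U_0)$. Each step adds at most $k$ dimensions, and the final value of $g$ is at most $(\eta/2)\OPT_n$. All these subspaces lie in $U_0+H$. After projecting the points onto $U_0+H$ once, we obtain all $n$ costs of a subspace in time $\mathrm{poly}(k/\eta)\cdot n\log n$ by sorting.
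\end{proof}

\subsection{Multiplicative approximation}
Assumption \eqref{eq:assume} turns the additive error into a relative one.

\begin{theorem}\label{thm:multi}
For any points and any $p\geq1$, there is a simultaneous approximation of dimension at most $k(\lceil\log_2(1/\eps\delta)\rceil+1)$.
\end{theorem}
\begin{proof}
Take $t=\lceil\log_2(1/\eps\delta)\rceil$ in Theorem \ref{thm:additive}. For admissible $h$, the additive error is at most $\eps\delta\OPT_n\leq\eps\OPT_h$.
\end{proof}

For $p=2$, Theorem \ref{thm:algo} with $\eta=\eps\delta$ finds a simultaneous approximation with $2k$ more dimensions. Alternatively, let the $V_h$ in Theorem \ref{thm:additive} come from any $C$-approximation algorithm for known $h$. We then get the factor $C(1+\eps)$ for all admissible $h$. With the scheme of \cite{DFPS}, this takes polynomial time for $p=2$, fixed $k$ and $\eps$, and any $\delta$.

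\subsection{Lower bound}
We use points $x=y_x+\sigma_xf_x$, where the \emph{signal} $y_x$ lies in the span of the $e_{j,c}$. Such private noise coordinates appear in the lower bound of Deshpande and Vempala \cite{DVem} for subset selection. Define
\[
\tilde d(x,U)^2=d(y_x,U)^2+\sigma_x^2.
\]
The next lemma says that a small subspace cannot remove the noise.

\begin{lemma}\label{lem:noise}
If all $n$ points have norm at most $R$ and $\dim U\leq\sqrt n$, then
\[
\sum_x\left|d(x,U)^p-\tilde d(x,U)^p\right|\leq2pR^pn^{7/8}.
\]
\end{lemma}
\begin{proof}
We have $|d(x,U)^2-\tilde d(x,U)^2|=\left|\norm{P_Ux}^2-\norm{P_Uy_x}^2\right|\leq2R^2\norm{P_Uf_x}$. So the two distances differ by at most $2R\norm{P_Uf_x}^{1/2}$, and both are at most $R$. Their $p$-th powers therefore differ by at most $2pR^p\norm{P_Uf_x}^{1/2}$. By H\"older's inequality, $\sum_x\norm{P_Uf_x}^{1/2}\leq n^{3/4}(\dim U)^{1/4}$.
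\end{proof}

We now arrange blocks on a ladder of scales, so that no subspace can change their order under $\tilde d$. Choose $0<\beta\leq1/2$, let $\lambda=1/(1-\beta)$, and choose $0<\gamma\leq\lambda-1$. Put
\[
\kappa=\frac{\beta\gamma}{1+\gamma},\qquad J=\left\lfloor\log_\lambda\frac{\kappa}{2\eps\delta}\right\rfloor,\qquad a^2=(1+\gamma)^{2/p}-1.
\]
Assume $\kappa\geq2\eps$ and $\delta\leq1/2$, so that $J\geq1$. Let $N$ be a multiple of $k$. Block $0$ consists of $N_0=\lceil N\gamma/\eps\rceil$ points $x=f_x$. For $1\leq j\leq J$, block $j$ has $N/k$ points
\[
x=\lambda^{j/p}(a\,e_{j,c}+f_x)
\]
for each $c\in[k]$.

\begin{lemma}\label{lem:ladder}
For all sufficiently large $N$, every simultaneous approximation $U$ for these points with $\dim U\leq\sqrt n$ satisfies
\[
\sum_{j,c}\norm{P_Ue_{j,c}}^2\geq\frac{k}{1+\gamma}\left(\beta J\left(1-\frac\eps\kappa\right)-1\right).
\]
\end{lemma}
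\begin{proof}
We let $N\to\infty$ with the other parameters fixed. A point of type $(j,c)$ has $\tilde d(x,U)^p=\lambda^j\psi(\norm{P_Ue_{j,c}}^2)$, where $\psi(w)=(1+a^2(1-w))^{p/2}$. On $[0,1]$, $\psi$ decreases from $1+\gamma$ to $1$, and its derivative varies by a factor of at most $(1+\gamma)^{|1-2/p|}\leq1+\gamma$. Hence
\[
\psi(w)\geq1+\gamma-(1+\gamma)\gamma w.
\]

Let $h_j=N_0+jN$, and let $Z_j$ be the sum of $\norm{x}^p$ over blocks $0,\dotsc,j$. Then
\begin{equation}\label{eq:mass}
Z_j\leq N_0+N(1+\gamma)\lambda^j/\beta.
\end{equation}
By the choice of $J$, every subspace has total error at most $Z_J\leq N_0+N_0/(2\delta)\leq N_0/\delta$. Since $\tilde d\geq1$ always, Lemma \ref{lem:noise} gives $\OPT_{h_j}\geq h_j-o(N)\geq N_0$ for $j\geq1$. So $h_1,\dotsc,h_J$ are admissible.

The values of $\tilde d^{\,p}$ on block $j$ lie in $[\lambda^j,\lambda^{j+1}]$. Thus the $h_j$ smallest values are those of blocks $0,\dotsc,j$. Writing $w_i=\frac1k\sum_c\norm{P_Ue_{i,c}}^2$, we get from Lemma \ref{lem:noise} that
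\[
\cost_{h_j}(U)\geq Z_j-(1+\gamma)\gamma N\sum_{i=1}^jw_i\lambda^i-o(N).
\]
The subspace $E_j$ shows that $\OPT_{h_j}\leq Z_j-\gamma N\lambda^j$. Hence $\cost_{h_j}(U)\leq Z_j-\gamma N\lambda^j+\eps Z_j$. Comparing the two bounds and using \eqref{eq:mass} gives
\begin{equation}\label{eq:rung}
(1+\gamma)\sum_{i=1}^jw_i\lambda^{i-j}\geq1-\frac\eps\kappa-\lambda^{-j}-o(1).
\end{equation}
Sum over $j$. The left sides total at most $(1+\gamma)\beta^{-1}\sum_iw_i$, and $\sum_{j\geq1}\lambda^{-j}=1/\beta-1$. The lemma follows.
\end{proof}

\begin{theorem}\label{thm:lower}
For all $k$, all $p\geq1$ and all $\delta\leq1/2$, there are points for which every simultaneous approximation has dimension at least $(1-o(1))\,k\ln(1/\eps\delta)$. Here $o(1)$ depends only on $\eps$ and tends to $0$ with it.
\end{theorem}
\begin{proof}
Take $\beta=1/\ln(1/\eps)$ and $\gamma=\lambda-1$. Then $\kappa=\beta^2$, and both $\gamma$ and $\eps/\kappa$ tend to $0$. Since $\ln\lambda\leq\beta/(1-\beta)$,
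\[
\beta J\geq(1-\beta)\ln\frac{\beta^2}{2\eps\delta}-\beta\geq(1-o(1))\ln\frac1{\eps\delta}.
\]
Take $N$ so large that Lemma \ref{lem:ladder} applies and $\sqrt n$ exceeds the claimed bound. The sum in that lemma is at most $\dim U$.
\end{proof}

\section{Subsets of input points and weak coresets}
In this section $p=2$. We use the following result for the problem without outliers.

\begin{prop}[\cite{BDM}; see \cite{DVem} for $k=1$]\label{prop:css}
There is an absolute constant $C_0$ such that, for $0<\gamma\leq1$, every finite point set has a subset of at most $C_0k/\gamma$ points whose span contains a subspace of dimension at most $k$ with squared error at most $1+\gamma$ times the optimum.
\end{prop}

Applied to the optimal inliers for $h$, it gives a set $S_h(\gamma)$ whose span contains a subspace $V$ with $\dim V\leq k$ and $\cost_h(V)\leq(1+\gamma)\OPT_h$.

\subsection{Approximation by the whole span}
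The early applications of Lemma \ref{lem:halve} need only low accuracy, and so only few points. This avoids a factor $\log(1/\eps)$.

\begin{theorem}\label{thm:subset}
Every point set has a subset of $O((k/\eps)\log(2/\delta))$ points whose span is a simultaneous approximation. For $\eps\leq1/8$ and $\delta\leq1/32$, some point sets require $\Omega((k/\eps)\log(1/\delta))$ points.
\end{theorem}
\begin{proof}
Put $b_h=(1+\eps/2)\OPT_h$ and $g_j=2(3/4)^j\OPT_n$. The span of $S_n(1)$ has cost at most $b_h+g_0$ for all $h$. In step $j=0,1,\dotsc$, let $V_h$ be the span of $S_h(\gamma_j)$, where $\gamma_j=\max\{\eps/2,(3/4)^j\}$. Then $\cost_h(V_h)\leq b_h+g_j/2$. So Lemma \ref{lem:halve} reduces the excess from $g_j$ to $g_{j+1}$ by adding at most $C_0k/\gamma_j$ points.

After $\lceil\log_{4/3}(4/\eps\delta)\rceil$ steps the excess is at most $(\eps/2)\delta\OPT_n$, so the span is a simultaneous approximation. The steps with $\gamma_j>\eps/2$ add $O(k/\eps)$ points in total, as a geometric series. Each of the other $O(\log(2/\delta))$ steps adds $O(k/\eps)$ points.

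For the lower bound, use the ladder with $\beta=1/2$ and $\gamma/(1+\gamma)=4\eps$. Then $\gamma\leq1$, $\kappa=2\eps$ and $J=\lfloor\log_2(1/\delta)\rfloor\geq5$. Let $U=\linspan S$ be a simultaneous approximation. Taking $N$ large, we may assume $|S|\leq\sqrt n$. Points of different types use disjoint coordinates. So if $S$ has $r$ points of type $(j,c)$, then
\[
\norm{P_Ue_{j,c}}^2=\frac{r\gamma}{1+r\gamma}\leq4\eps r.
\]
Lemma \ref{lem:ladder} now gives $4\eps|S|\geq(k/2)(J/4-1)$.
\end{proof}

\subsection{Containing a $k$-dimensional solution}
A simultaneous approximation accumulates the savings of all its parts, whereas a container may use only $k$ dimensions at a time. To prove that this matters, we need blocks on which a partial solution fits almost no points.

\begin{lemma}\label{lem:sphere}
Let $0<\theta<1$ and $\rho=\theta^3/100$. There is a finite set $G$ of unit vectors in $\R^k$ such that
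\begin{enumerate}
\item the average of $yy^T$ over $G$ is at most $(2/k)I$, and
\item if $0\preceq Q\preceq I$ and $\tr Q\geq k/2$, then at most $\theta|G|$ vectors $y\in G$ have $y^TQy\leq\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g$ be a standard Gaussian vector and let $q_i$ be the eigenvalues of $Q$. For $z>0$,
\[
\Pr\left(g^TQg\leq z\tr Q\right)\leq\sqrt e\;\mathrm{E}\exp\left(-\frac{g^TQg}{2z\tr Q}\right)=\sqrt e\,\prod_i\left(1+\frac{q_i}{z\tr Q}\right)^{-1/2}\leq\sqrt{ez}.
\]
Also $\Pr(\norm g^2\geq2k/\theta)\leq\theta/2$. Hence the uniform unit vector $u=g/\norm g$ satisfies
\[
\Pr\left(u^TQu\leq2\rho\right)\leq\theta/2+\sqrt{8e\rho/\theta}\leq\theta,
\]
and $\mathrm{E}\,uu^T=I/k$. Partition the sphere into finitely many cells of equal measure and diameter at most $\min\{\rho,1/k\}/2$, and let $G$ contain one point from each cell. Within a cell, $uu^T$ varies by at most $\min\{\rho,1/k\}$ in operator norm. Both properties follow.
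\end{proof}

\begin{theorem}\label{thm:container}
Every point set has a simultaneous container of dimension $O((k/\eps)\log(2/\delta))$, and one spanned by $O((k/\eps^2)\log(2/\delta))$ input points. Both bounds are tight up to constant factors when $\eps$ is sufficiently small and $\delta\leq\eps^{20}$.
\end{theorem}
\begin{proof}
The upper bounds follow from the standard method \cite{GM}. For admissible $h$ we have $\OPT_h\in[\delta\OPT_n,\OPT_n]$. Split these $h$ into $O(\eps^{-1}\log(2/\delta))$ groups, within each of which $\OPT_h$ varies by a factor of at most $1+\eps/3$. For the largest $h$ in each group, include an optimal subspace, or the set $S_h(\eps/3)$. This serves the whole group, since $\cost_h$ is nondecreasing in $h$.

For the lower bounds, take $G$ and $\rho$ from Lemma \ref{lem:sphere}, and set
\[
J=\left\lfloor\frac{\ln(1/\delta)}{8\eps}\right\rfloor\geq\frac1\eps,\qquad\theta=\frac1{4J^2},\qquad a_j=\frac{\rho}{16J}(1+4\eps)^{j-J}.
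\]
Let $N$ be a large multiple of $J|G|$. For $1\leq j\leq J$, block $j$ has $s_j=N(1+j/J)$ points $x=y_x+\sqrt{a_j}\,f_x$, whose signals run evenly through a copy of $G$ in $E_j$.

The subspace $E_j$ gives $\OPT_{s_j}\leq s_ja_j$, and Lemma \ref{lem:noise} gives $\OPT_{s_j}\geq Na_1$. The squared norms of all points sum to at most $4NJ$. Since $(1+4\eps)^J\leq\delta^{-1/2}$ and $J^8\leq\delta^{-2/5}\ln^8(1/\delta)$,
\[
\frac{a_1}{4J}=\Omega\left(\frac{\delta^{1/2}}{J^8}\right)=\Omega\left(\frac{\delta^{9/10}}{\ln^8(1/\delta)}\right).
\]
This exceeds $\delta$ when $\eps$ is small, so every $s_j$ is admissible.

Let $U$ be a simultaneous container. Fix $j$, and let $V\subseteq U$ be its solution for $h=s_j$. By Lemma \ref{lem:noise}, there is a set $I$ of $s_j$ points with
\begin{equation}\label{eq:inliers}
\sum_{x\in I}\tilde d(x,V)^2\leq(1+2\eps)s_ja_j\leq\frac{N\rho}{4J}.
\end{equation}
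Say that $V$ \emph{captures} block $i$ if $\sum_c\norm{P_Ve_{i,c}}^2>k/2$. It captures at most one block. Apply Lemma \ref{lem:sphere} to the quadratic form $d(y,V)^2$ on each uncaptured block. These blocks together have at most $2\theta NJ=N/(2J)$ points with $\tilde d(x,V)^2\leq\rho$. By \eqref{eq:inliers}, at most $N/(4J)$ points of $I$ have $\tilde d(x,V)^2>\rho$. So some block $i$ is captured, and it contains more than $s_j-N/J\geq(1-\eps)s_j$ points of $I$.

The block sizes force $i\geq j$. If $i>j$, the left side of \eqref{eq:inliers} is at least $(1-\eps)(1+4\eps)s_ja_j$, which is too large. Hence $V$ captures block $j$, and so $\sum_c\norm{P_Ue_{j,c}}^2>k/2$. Summing over $j$ gives $\dim U\geq kJ/2$.

Now suppose $U=\linspan S$. Let the columns of the $k\times r$ matrix $A$ be the signals of the $r$ points of $S$ in block $j$. Different blocks use disjoint coordinates. So for a unit vector $y\in E_j$,
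\[
d(y,V)^2\geq d(y,U)^2=\min_z\left(\norm{y-Az}^2+a_j\norm z^2\right)=a_j\,y^T(AA^T+a_jI_k)^{-1}y\geq\frac{a_j}{\norm{A^Ty}^2+a_j},
\]
where the last step is the Cauchy--Schwarz inequality. By Lemma \ref{lem:sphere} and Markov's inequality, at least half of block $j$ has $\norm{A^Ty_x}^2\leq4r/k$. At least $s_j/4$ of these points lie in $I$. Therefore \eqref{eq:inliers} implies
\[
1-\eps+\frac{1}{4(4r/k+1)}\leq1+2\eps,
\]
and so $r\geq k/(96\eps)$ for $\eps\leq1/24$. Summing over $j$ gives $|S|\geq kJ/(96\eps)$.
\end{proof}

In the lower bounds of Theorems \ref{thm:lower}, \ref{thm:subset} and \ref{thm:container}, success at a single $h$ bounds a nonnegative quantity from below, as in \eqref{eq:rung}, and these bounds are then added. Suppose a randomized algorithm does not read $h$ and succeeds with probability at least $q$ for each admissible $h$ separately. Taking expectations shows that its worst-case output size is at least $q$ times the corresponding bound. In particular, the factor $\eps^{-2}\log(1/\delta)$ sought in \cite{DP} cannot be improved by any algorithm of this kind.

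\section{M-estimator subspace approximation for all outlier fractions}
For a nondecreasing loss $M$ with $M(0)=0$, let $\cost^M_h(U)=\sum_{i=1}^hM(d_i(U))$. Call $M$ \emph{$p$-concave} if $\phi(z)=M(z^{1/p})$ is concave. For $p=2$ this includes $r^q$ for $0<q\leq2$, the Huber loss, and the Tukey loss (held constant beyond its threshold), with any thresholds. A subspace that is good for every $h$ is automatically good for all these losses. The proof is a version of the classical majorization argument, which is also used in \cite{GM}.

\begin{theorem}\label{thm:m-est}
Suppose $\cost_h(U)\leq\OPT_h+\Delta$ for all $h$, where $\Delta\geq0$. Then for every $p$-concave $M$, every $h$ and every $V$ of dimension at most $k$,
\[
\cost^M_h(U)\leq\cost^M_h(V)+h\,M\!\left((\Delta/h)^{1/p}\right).
\]
Moreover, there is one subspace $U$ of dimension at most $k\log_2(n^{p-1}/\eps^p\delta)+2k$ such that $\cost^M_h(U)\leq(1+\eps)\cost^M_h(V)$ for all convex $p$-concave $M$, all admissible $h$ and all such $V$.
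\end{theorem}
\begin{proof}
For $\tau>0$ and any subspace $W$, with the convention $\cost_0=0$,
\[
\sum_{i=1}^h\min\{d_i(W)^p,\tau\}=\min_{0\leq l\leq h}\left(\cost_l(W)+(h-l)\tau\right).
\]
So this sum is larger for $U$ than for $V$ by at most $\Delta$, and trivially by at most $h\tau$. This proves the first claim for $\phi(z)=\min\{z,\tau\}$. On any finite set of arguments, a nondecreasing concave $\phi$ with $\phi(0)=0$ agrees with a nonnegative combination of these functions. The first claim is linear in $\phi$, so it holds in general.

For the second claim, Theorem \ref{thm:additive} gives $\Delta=\eps^pn^{1-p}\delta\OPT_n$ within the stated dimension. For admissible $h$ we then have $(\Delta/h)^{1/p}\leq(\eps/h)\OPT_h^{1/p}$. Convexity of $M$ and subadditivity of $\phi$ give
\[
h\,M\!\left((\Delta/h)^{1/p}\right)\leq\eps\,\phi(\OPT_h)\leq\eps\,\phi(\cost_h(V))\leq\eps\cost^M_h(V).\qedhere
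\]
\end{proof}

This has a consequence even without outliers, since $h=n$ is admissible with $\delta=1$. One subspace of dimension at most $k\log_2(n/\eps^2)+2k$ is a $(1+\eps)$-approximation for all $\ell_q$ errors with $1\leq q\leq2$ and for all Huber thresholds.

\section{Affine subspaces and clustering}
Lemma \ref{lem:halve} uses only that $U+V$ contains both $U$ and $V$. Replacing sums by affine hulls, Theorems \ref{thm:additive} and \ref{thm:multi} hold for affine subspaces, with dimension $k+t(k+1)$ after $t$ steps.

For clustering we can add one center at a time, and the method then runs in polynomial time for all $k$. The proof combines the choice made in Lemma \ref{lem:halve} with greedy selection, as in Young's algorithm for the single objective $k$-median \cite{Young}, and with the usual threshold form of top-$l$ norms \cite{CS}. For a set $A$ of centers in an $n$-point metric space $X$, let $\vec d(A)=(d(x,A))_{x\in X}$.

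\begin{theorem}\label{thm:cluster}
In polynomial time we can find a set $A\subseteq X$ of at most $k+\lceil(k+1)\ln(2n/\eps)\rceil$ centers such that $\|\vec d(A)\|\leq(1+\eps)\|\vec d(B)\|$ for every set $B\subseteq X$ of $k$ centers and every monotone symmetric norm.
\end{theorem}
\begin{proof}
Let $\tau$ range over the distances that occur in $X$, including $0$, and put
\[
L_\tau(A)=\sum_x\max\{d(x,A)-\tau,0\}.
\]
The saving $L_\tau(A)-L_\tau(A\cup\{c\})$ of a center $c$ is nonnegative and nonincreasing in $\tau$. The saving of a set $B$ is at most the sum of the savings of its members, because each point uses only one center.

We maintain a number $g$ such that $L_\tau(A)\leq L_\tau(B)+g$ for all $\tau$ and all $B$ of size $k$. Let $r^*$ be the optimal $k$-center radius. Start with $k$ centers of radius $r\leq2r^*$ \cite{Gonzalez} and with $g=nr$.

In each step, find the \emph{largest} $\tau_0$ at which some center saves at least $g/(k+1)$, and add that center. For $\tau\leq\tau_0$, the value $L_\tau(A)$ drops by at least $g/(k+1)$. For $\tau>\tau_0$, and for all $\tau$ if there is no such $\tau_0$, we already had
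\[
L_\tau(A)-L_\tau(B)\leq L_\tau(A)-L_\tau(A\cup B)\leq\frac{kg}{k+1}.
\]
So we may replace $g$ by $kg/(k+1)$. After $\lceil(k+1)\ln(2n/\eps)\rceil$ steps, $g\leq\eps r^*$.

The sum of the $l$ largest entries of $\vec d(A)$ equals $\min_\tau(l\tau+L_\tau(A))$. It therefore exceeds the corresponding sum for $B$ by at most $\eps r^*$, and the sum for $B$ is at least $r^*$. Thus $\vec d(A)$ is weakly majorized by $(1+\eps)\vec d(B)$, which implies the inequality for every monotone symmetric norm (see \cite[Lemma 2]{GMS}).
\end{proof}

By the lower bound of \cite{GGKT}, the order $k\log n$ obtained here for $\eps\geq1/\mathrm{poly}(n)$ is the best possible in general, even for a constant factor.

\end{document}
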